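# Directional Lipschitz Certificates Are Not Universal: Sharp Limits for Loop Transformation and LipSDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The certified radius of a deep classifier is computed from bounds on its Lipschitz constants along several output directions, one for each pair of classes. Recent universality theorems show that a large enough network can certify any *single* Euclidean Lipschitz constant without loss. We prove that this fails for many directions at once, regardless of width and depth. Consider networks that must reproduce prescribed logits for $K$ classes. In the worst case, a Lipschitz backbone with a linear head loses a factor $\Theta(\sqrt K)$ in certified radius. The loop transformation bound LipLT reduces the loss to $\Theta(\log K)$ and no further. The semidefinite certificate LipSDP also has an unbounded loss, even with arbitrary skip connections and separate multipliers for each direction. This follows from a new inequality: every network that outputs one-hot labels on $K$ equidistant points has LipSDP bound at least $K^{1/4}$, up to logarithms, along some sign vector, although the true constants can all be at most one. An explicit ReLU network shows that the exponent $1/4$ is optimal. For LipLT, the optimal exponent is $1/2$.

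## 1 Introduction

Lipschitz bounds are among the most scalable ways to certify a classifier against adversarial perturbations [2]. Fazlyab, Entesari, Roy and Chellappa [1] train networks to maximize the certified radius

$$\underline R(x,y)=\min_{i\ne y}\frac{z_y(x)-z_i(x)}{L_{yi}},\tag{1}$$

where $L_{yi}$ bounds the Lipschitz constant of the logit difference $z_y-z_i$. They compute these bounds by LipLT, a closed-form alternative to the semidefinite program LipSDP [3]. Their premise is that accurate directional bounds avoid over-regularizing the model.

A loose bound on one network may be harmless, since training can select another network with the same outputs and a tight bound. For a single Euclidean Lipschitz constant, universality theorems say that such a network always exists [7, 8]. Formula (1), however, needs one network to have tight bounds in many directions simultaneously. We determine whether this is possible and what it costs.

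**Our Contribution.** **(1)** We show that LipLT can certify all pairwise constants of any logit map within a factor $O(\log K)$. This factor is optimal, also for the refined bounds of [1] and for LipSDP on non-residual ReLU networks. **(2)** We prove that LipSDP is not universal along directions, for any architecture, size or slope-restricted activation. **(3)** For one-hot outputs we find the exact exponent of the loss, which is $1/2$ for LipLT and $1/4$ for LipSDP. The two certificates therefore differ polynomially in expressive power even at unlimited size.

| Directional bound | Best radius on the hardest soft-label task (Section 2) | Smallest $\max_{c\in\{\pm1\}^K}L(c)$ for one-hot outputs (Section 3) |
|---|---|---|
| True constants | $1$ | $\Theta(1)$ |
| Lipschitz backbone, linear head | $\Theta(K^{-1/2})$ | $\Theta(K^{1/2})$ |
| LipLT, any network | $\Theta(1/\log K)$ | $\Theta(K^{1/2})$ |
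| LipSDP, non-residual ReLU network | $\Theta(1/\log K)$ | $\Theta(K^{1/2})$ |
| LipSDP, any network | $\Omega(1/\log K)$ and at most $(\log K)^{-1/4+o(1)}$ | $K^{1/4}$ up to logarithms |

*Table 1. Width and depth are unrestricted in every row.*

### 1.1 Related Work

**Lipschitz Certificates.** Certified training commonly multiplies spectral norms [5]. LipSDP [3] is tighter and uses one multiplier per neuron. LipLT [1] extends a bound of Combettes and Pesquet [4] to residual networks.

**Expressive Power of Certified Networks.** Anil, Lucas and Grosse [6] raised the question of universality under spectral norm constraints. The closest results to ours are the universality theorem of Goujon [7] for certified ReLU networks and the vector-valued theory of Murari, Furuya and Schönlieb [8]. Our Lemma 2 is a version of these theorems, and we do not claim it as new. Known negative results concern bounded depth [9], $\ell_\infty$ constraints [10], or the capacity needed by piecewise linear networks [11]. Our obstruction is Euclidean and persists at every size.

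**Metric Embeddings and Matrix Inequalities.** Theorem 1 uses random trees [12, 13] as Charikar does for the earthmover distance [14]. Theorem 2 follows the expander obstruction of Linial, London and Rabinovich [15]. Its Poincaré inequality is a form of Ozawa's result [17], which we prove with Matoušek's square-root substitution [16] and the iteration of Rubio de Francia [18]. Theorem 3 applies parallel sums [21] and Ando's tensor method [22] to LipSDP multipliers. Theorem 5 uses a discrete form of the Godefroy–Kalton lifting [23], and Proposition 2 uses a standard spectral bound on margins [26].

### 1.2 Preliminaries and Notation

Norms are Euclidean or spectral unless marked. We write $u_y$ for the $y$-th unit vector, $\mathbf 1$ for the all-ones vector, and $C$ for absolute constants that may change between lines. Throughout, $K\ge2$.

As in [1], layers have the form $x_{k+1}=H_kx_k+G_k\phi(W_kx_k)$, with arbitrary biases and with activation slopes in $[\alpha,\beta]$. Loop transformation writes $\phi(v)=\frac{\alpha+\beta}2v+\frac{\beta-\alpha}2\psi(v)$, where $\psi$ is coordinatewise 1-Lipschitz. Unrolling $\ell$ layers gives

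$$v_k=B_kx+\sum_{j<k}A_{kj}w_j+b_k,\qquad w_k=\psi(v_k),\qquad z=Dx+\sum_{j=1}^{\ell}C_jw_j+b.\tag{2}$$

For ReLU, $\psi$ is the absolute value. Conversely, every system (2) with $\psi=|\cdot|$ arises from a residual ReLU network whose state stores $x$ and all earlier $w_j$.

A *directional bound* for a network is a function $L$ such that $|c^\top(z(x)-z(x'))|\le L(c)\|x-x'\|$ for all $c,x,x'$. In (1) we use $L_{yi}=L(u_y-u_i)$. The LipLT bound is

$$L_{\rm LT}(c)=\|D^\top c\|+\sum_j\|C_j^\top c\|\,m_j,\qquad m_k=\|B_k\|+\sum_{j<k}\|A_{kj}\|\,m_j.\tag{3}$$

For LipSDP, index the individual neurons by $i=1,\dots,N$. Drop the biases in (2) and treat $(x,w)$ as free variables, so that $v$ and $z$ are linear in them. Then $L_{\rm SDP}(c)^2$ is the infimum of $t_0$ over all $t_0,\dots,t_N\ge0$ such that

$$(c^\top z)^2+\sum_{i\ge1}t_iv_i^2\le t_0\|x\|^2+\sum_{i\ge1}t_iw_i^2\quad\text{for all }(x,w).\tag{4}$$

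The multipliers may depend on $c$ arbitrarily.

Call a quadratic inequality *derivable* if its slack is a positive semidefinite form plus a nonnegative combination of the forms $v_i^2-w_i^2$. If $\|a_j\|^2\le\mu_j^2\|x\|^2$ is derivable for each $j$, then so is $\|\sum a_j\|^2\le(\sum\mu_j)^2\|x\|^2$, because $\|\sum a_j\|^2\le(\sum\mu_j)\sum\|a_j\|^2/\mu_j$. Consequently $L_{\rm SDP}$ is a seminorm, and $L_{\rm SDP}\le L_{\rm LT}$.

## 2 Certified Radius from Pairwise Lipschitz Bounds

**Soft-Label Tasks.** Let $\rho$ be a metric on the $K$ classes whose nonzero distances are at least one. Class $y$ has one data point $\xi_y=\sqrt2\,u_y$, with target logits $-\rho(y,\cdot)$. Their softmax is a standard soft label for related classes [25]. A network *fits* $\rho$ if there are constants $\kappa_y$ such that

$$|z_i(\xi_y)+\rho(y,i)-\kappa_y|\le1/10\quad\text{for all }y,i.$$

The data points are at mutual distance two, so no classifier has radius above one at all of them. With true Lipschitz constants, formula (1) attains this optimum.

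**Proposition 1.** *There is a ReLU network $g:\mathbb R^K\to\mathbb R^K$ of polynomial size with $g(\xi_y)=u_y$ and $\mathrm{Lip}(c^\top g)\le\|c\|_\infty$ for every $c$. For every $\rho$, the network $z=-\sum_yg_y\,\rho(y,\cdot)$ fits $\rho$ exactly, and its true pairwise constants certify radius one at every data point.*

**A Shared Lipschitz Budget.** Call a directional bound *Euclidean* if $L(c)=\|Ac\|$ for some matrix $A$. A certified backbone followed by a linear head gives such a bound.

**Proposition 2.** *For each $K\ge4$ there is a metric such that every fitting network, with every Euclidean directional bound, has $\underline R\le C/\sqrt K$ at every data point. Conversely, for every metric, some certified backbone with a linear head fits it and has $\underline R\ge1/(2\sqrt K)$ at every data point.*

The same limit applies to LipLT on a non-residual ReLU network $z=W\,\mathrm{ReLU}(v_\ell)+b$. Indeed, $\|W^\top c\|m_\ell$ is a Euclidean directional bound, and it is at most $2L_{\rm LT}(c)$.

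**What Loop Transformation Gains.** With skip connections, different layers in (3) can serve different directions. This reduces the loss exponentially, for every logit map.

**Theorem 1.** *Let $X\subset\mathbb R^d$ be finite, let $\rho$ be a metric on the classes, and let $F:X\to\mathbb R^K$ satisfy $\mathrm{Lip}(F_i-F_j)\le\rho(i,j)$ for all $i,j$. Then some residual ReLU network equals $F$ on $X$ and satisfies*

$$L_{\rm LT}(u_i-u_j)\le C\log K\cdot\rho(i,j)\quad\text{for all }i,j.$$

*The same holds for $L_{\rm SDP}$ with a non-residual ReLU network. In particular, every soft-label task can be fitted with certified radius $1/(C\log K)$.*

**Refined Bounds.** For tighter estimates, [1] replaces the $j$-th summand of $L_{\rm LT}(c)$ by $\|W_j^\top T_jW_j\|^{1/2}m_j'$. Here $T_j\succeq C_j^\top cc^\top C_j$ is diagonal, and $m'_j$ is a Lipschitz constant of the input to layer $j$. Let $L_{\rm ref}$ be the best version of this bound, with exact $m'_j$ and with $T_j$ optimized for each $c$.

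These bounds have a common structure. Call $L$ *separable* if there are vectors $a_1,\dots,a_n$ and a nonempty convex set $\mathcal T\subset(0,\infty)^n$ such that

$$L(c)^2=\inf_{t\in\mathcal T}\sum_k\frac{(a_k^\top c)^2}{t_k}.\tag{5}$$

**Lemma 1.** *The bounds $L_{\rm LT}$ and $L_{\rm ref}$ are separable. Every non-residual ReLU network has a separable directional bound that is at most $2L_{\rm SDP}$.*

**Theorem 2.** *For every sufficiently large $K$ there is a metric with the following property. For every fitting network and every separable directional bound, fewer than half of the data points have $\underline R\ge C/\log K$.*

Thus both parts of Theorem 1 are optimal, and no choice of the matrices $T_j$ improves the rate.

## 3 Limits of Semidefinite Certificates (LipSDP)

We now allow arbitrary skip connections together with the full LipSDP bound. For points $\xi_1,\dots,\xi_K$ in any dimension, define the *contrast* of a network with $K$ outputs by

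$$\gamma=\frac1K\sum_pz_p(\xi_p)-\frac1{K^2}\sum_{p,q}z_q(\xi_p).$$

One-hot outputs $z(\xi_p)=u_p$ give $\gamma=1-1/K$.

**Theorem 3.** *Consider any network (2) and any $K$ points of diameter at most $\Delta$. If $c$ is uniform on $\{\pm1\}^K$, then*

$$\big(\mathbb E\,L_{\rm SDP}(c)^2\big)^{1/2}\ \ge\ \frac{|\gamma|}{C\Delta}\cdot\frac{K^{1/4}}{(\log K)^{3/4}}.$$

The map $g$ of Proposition 1 is 1-Lipschitz from $\ell_2$ to $\ell_1$. By Theorem 3, every network that approximates its outputs on the data to within $1/10$ has a certified $\ell_2$-to-$\ell_1$ constant of at least $K^{1/4-o(1)}$.

The proof combines the multipliers for all $c$ into matrix-valued multipliers, and then uses them twice. The first use shows that a small certificate needs large off-diagonal entries. The second turns the squares of those entries into a further cost that the certificate must pay.

**Remark.** The proof uses only the linear relations in (2) and the fact that each neuron is 1-Lipschitz. It therefore covers equilibrium networks. It also covers networks of arbitrary vector-valued 1-Lipschitz blocks with one multiplier per block.

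For separable bounds the loss is larger.

**Proposition 3.** *In the setting of Theorem 3, every separable directional bound satisfies $(\mathbb E\,L(c)^2)^{1/2}\ge|\gamma|\sqrt{K/2}\,/\Delta$.*

On the points $\xi_p=\sqrt2u_p$, the network $z=\mathrm{ReLU}(x)/\sqrt2$ attains this order. LipSDP can do polynomially better.

**A Matching Construction.** Let $\delta=1/(2K)$, and consider the lateral inhibition network

$$s^0=x/\sqrt2,\qquad s_p^{k+1}=s_p^k-\delta\sum_{q\ne p}\min(s_p^k,s_q^k),\qquad z=\delta\sum_{k=0}^{2K-1}s^k.\tag{6}$$

This is a residual ReLU network with $O(K^3)$ neurons.

**Theorem 4.** *The network (6) satisfies $z(\sqrt2u_p)=u_p$ for every $p$, and*

$$L_{\rm SDP}(c)\le8\sqrt{\|c\|_2\|c\|_\infty}\quad\text{for every }c.$$

*In particular, $L_{\rm SDP}(c)\le8K^{1/4}$ for all sign vectors, so the exponent in Theorem 3 is optimal.*

### 3.1 Pairwise Constants

Theorem 3 concerns sign vectors. A suitable class metric turns them into combinations of logit differences with bounded total weight.

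**Theorem 5.** *For infinitely many $K$ there is a metric such that every fitting network, certified by $L_{\rm SDP}$, has a data point with*

$$\underline R\le C\,\frac{\log\log K}{(\log K)^{1/4}}.$$

By Proposition 1, the true pairwise constants of a small network certify radius one on the same task.

## 4 Limitations

**(1)** Our bounds on the radius concern networks that reproduce prescribed logits, as in distillation or training with soft labels. They do not apply when only the predicted class is prescribed. **(2)** For pairwise LipSDP bounds on residual networks, we prove that the loss is unbounded but do not determine its rate. It lies between $(\log K)^{1/4-o(1)}$ and $O(\log K)$. **(3)** Theorems 3 and 4 differ by a factor $(\log K)^{3/4}$, and Theorem 1 gives no bound on network size.

## 5 Conclusion

Larger networks remove the conservatism of one Euclidean Lipschitz certificate, but they cannot remove it in all output directions at once. The remaining loss depends on both the certificate and the architecture. With skip connections, LipLT improves on a shared Lipschitz budget from $\sqrt K$ to $\log K$ for pairwise constants. For one-hot outputs, LipSDP improves on LipLT from $K^{1/2}$ to $K^{1/4}$. Neither improvement can be taken further, apart from a logarithmic factor in the second.

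## A Supplementary Material

### A.1 Supplementary Materials for Section 2

**Proof of Proposition 1.** Set

$$g_y(x)=\mathrm{ReLU}\Big(\min_{j\ne y}\langle u_y-u_j,x\rangle/\s\sqrt2\Big).$$

Each $g_y$ is 1-Lipschitz, at most one is positive at any point, and $g(\xi_y)=u_y$. Hence every linear piece of $c^\top g$ has slope at most $\|c\|_\infty$. Taking $c_y=\rho(y,j)-\rho(y,i)$ gives $\mathrm{Lip}(z_i-z_j)\le\rho(i,j)$. Finally, $z_y(\xi_y)-z_i(\xi_y)=\rho(y,i)$. ∎

**Interpolation with One Certificate.** A *chain* is a composition of affine maps and coordinatewise absolute values. Its *cost* is the product of the norms of the linear parts.

**Lemma 2.** *For finite $X\subset\mathbb R^d$ and $\epsilon>0$, every 1-Lipschitz map $f:X\to\mathbb R^r$ agrees on $X$ with a chain of cost at most $1+\epsilon$.*

*Proof.* On a finite set, a chain can take absolute values of selected coordinates only, by adding a large bias to the others.

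Choose $a$ such that $a^\top x$ is injective on $X$, and let $h(x)=(|a^\top(x-x')|)_{x'\in X}$. The points $h(x)$ are affinely independent. Indeed, an affine dependence $\lambda$ would make $s\mapsto\sum_x\lambda_x|s-a^\top x|$ vanish at all its breakpoints and be constant outside them, which forces $\lambda=0$. For small $\eta>0$, the map $x\mapsto(x,\eta h(x))$ is computed on $X$ by a chain of cost at most $1+\epsilon$.

Let $D_0$ and $D_1$ be the squared distance matrices of the configurations $(x,\eta h(x))$ and $(f(x),\eta h(x))$. Then $D_0\ge D_1$ entrywise. Squared distance matrices of affinely independent configurations form an open convex cone. This cone contains a compact neighborhood of the segment $[D_0,D_1]$. We can pass from $D_0$ to $D_1$ inside that neighborhood in arbitrarily small steps, each decreasing the distance of a single pair.

To decrease the squared distance of a pair $p,q$ by $4\theta^2$, assign the values $\theta$ to $p$, $-\theta$ to $q$, and zero to all other points. By compactness, for all sufficiently small $\theta$ these values are given by an affine function $b^\top s+b_0$ of the current configuration, with $\|b\|\le1$. Apply the isometry

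$$s\mapsto\big(b^\top s+b_0,\ (I-bb^\top)^{1/2}s\big)$$

and take the absolute value of the first coordinate. This makes the required decrease and changes no other distance.

The final configuration is congruent to $(f,\eta h)$. An affine map of norm at most one therefore sends it to $f$. ∎

**Proof of Proposition 2.** Let $n\in(K/4,K/2]$ be a power of two. Let $H$ be the Kronecker product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a Hadamard matrix of order $n/2$. Its row and column sums vanish, and $\|H\|=\sqrt{2n}$. Index its rows and columns by disjoint sets of classes, and set $\rho(s,j)=(3-H_{sj})/2$ between these sets. Set all other distances between distinct classes to two. All nonzero distances lie in $\{1,2\}$, so $\rho$ is a metric.

Suppose $L(c)=\|Ac\|$ certifies radius $r$ at $\xi_y$. Then $\|A(u_j-u_y)\|\le2.2/r$ for all $j$. Since $L$ is a directional bound, $z(\xi_s)-z(\xi_y)=A^\top g_s$ for some $\|g_s\|\le2$. Thus $z_j(\xi_s)$ equals $\langle g_s,A(u_j-u_y)\rangle$ plus a function of $s$ plus a function of $j$. Pairing with $H$ gives

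$$\frac{n^2}2-\frac{n^2}{10}\le\sum_{s,j}H_{sj}z_j(\xi_s)\le\sqrt{2n}\cdot2\sqrt n\cdot\frac{2.2\sqrt n}r.$$

Hence $r\le16/\sqrt n$.

For the converse, give $\mathbb R^K/\mathbb R\mathbf 1$ the norm $\|a\|_\rho=\max_{i\ne j}|a_i-a_j|/\rho(i,j)$. The targets $F(\xi_y)=-\rho(y,\cdot)$ are 1-Lipschitz for this norm. John's ellipsoid theorem provides a linear isomorphism $J$ from $\mathbb R^{K-1}$ with $\|a\|\le\|Ja\|_\rho\le\sqrt K\|a\|$. Interpolate $J^{-1}F$ by a chain of cost at most two, and use a lift of $J$ as the head. The pairwise bounds are at most $2\sqrt K\rho(i,j)$. ∎

**Proof of Theorem 1.** We use the following consequence of [12, 13]. There is a random tree $T$ whose vertices are exactly the $K$ classes, with edges weighted by $\rho$, such that its path metric satisfies

$$\mathbb E\,\rho_T(i,j)\le C\log K\cdot\rho(i,j)\quad\text{for all }i,j.$$

Root every tree at class 1. For an edge $e$ with child $a$ and parent $b$, let $S_e$ be the subtree rooted at $a$, and let $f_e=F_a-F_b$. Telescoping along paths gives

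$$F=F_1\mathbf 1+\sum_T\Pr(T)\sum_{e\in T}f_e\,\mathbf 1_{S_e}.$$

By Lemma 2, interpolate each $f_e$ by a chain of cost at most $2\rho(a,b)$. Interpolate $F_1$ by any chain. Place all these chains in separate layers of (2), each chain reading $x$, and combine their outputs as in the display.

Within a chain, the recursion for $m_k$ is the product of its norms. In direction $u_i-u_j$, the chain for $F_1$ contributes zero. The chain for $e$ contributes only when $e$ separates $i$ from $j$. Therefore

$$L_{\rm LT}(u_i-u_j)\le2\,\mathbb E\,\rho_T(i,j).$$

For a non-residual network, pad the chains to equal depth and run them in parallel. Implement each $|v|$ as $\mathrm{ReLU}(v)+\mathrm{ReLU}(-v)$. After loop transformation, this pair has output $(w'+w'')/2$, and $((w'+w'')/2)^2\le v^2$ is derivable. Hence each chain's cost is a derivable bound. Summing gives the same estimate for $L_{\rm SDP}$. ∎

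**Proof of Lemma 1.** Euclidean seminorms are separable, with $\mathcal T=\{\mathbf 1\}$. Nonnegative multiples and finite sums of separable functions are separable. For sums, use

$$\Big(\sum_jL_j\Big)^2=\inf_{\theta_j>0,\ \sum\theta_j=1}\ \sum_jL_j^2/\theta_j,$$

and note that the tuples $(\theta_jt^j)_j$ with $t^j\in\mathcal T_j$ form a convex set. This covers $L_{\rm LT}$.

For positive diagonal $T$, the condition $gg^\top\preceq T$ is equivalent to $\sum_kg_k^2/T_{kk}\le1$. By homogeneity and continuity,

$$\inf_{T\text{ diagonal},\ T\succeq gg^\top}\|W^\top TW\|=\inf\Big\{\sum_kg_k^2/t_k:\ t>0,\ \|W^\top\mathrm{diag}(t)W\|\le1\Big\}.$$

This covers $L_{\rm ref}$.

Now let $z=W\,\mathrm{ReLU}(v_\ell)+b$, and put $g=W^\top c$. Let $\mathcal T$ consist of all $t>0$ such that

$$\sum_kt_k\big(v_{\ell,k}(x)-v_{\ell,k}(x')\big)^2\le\|x-x'\|^2\quad\text{for all }x,x'.$$

This set is nonempty and convex. By Cauchy–Schwarz, $L_*(c)^2=\inf_{\mathcal T}\sum_kg_k^2/t_k$ defines a directional bound.

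Take a certificate (4) with $t_0>0$, and let $t$ denote its multipliers on the last hidden layer. First substitute actual increments for $x$ and for all earlier layers, and set $w_\ell=0$. This shows that $t/t_0$ lies in the closure of $\mathcal T$. Next set all free variables except $w_\ell$ to zero. This gives $(g^\top w_\ell)^2/4\le\sum_kt_kw_{\ell,k}^2$, so $\sum_kg_k^2/t_k\le4$, with $0/0=0$. Hence $L_*(c)^2\le4t_0$. ∎

**Proof of Theorem 2.** By [20], for a fixed even degree $d_0$ and every large $K$, there is a $d_0$-regular graph on $K$ vertices whose random walk matrix $P$ satisfies

$$\|P-J\|\le\lambda:=1/8000,\qquad J=\mathbf 1\mathbf 1^\top/K.$$

Let $\rho$ be its graph metric. Suppose that a fitting network and a separable bound certify radius $r$ on a set $Y$ of at least $K/2$ classes. Comparing the logits at $\xi_i$ and $\xi_j$ gives

$$L(u_i-u_j)\ge0.8\,\rho(i,j).\tag{7}$$

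For every edge $ij$ inside $Y$, the certified radius gives $L(u_i-u_j)<2/r$.

*Step 1: a large core.* The spectral bound shows that $Y$ has average internal degree at least $(1/2-\lambda)d_0>2d_0/5$. Repeatedly deleting vertices of degree below $d_0/5$ therefore leaves a nonempty set $B\subset Y$ of minimum internal degree at least $d_0/5$. The spectral bound also gives $1/5\le|B|/K+\lambda$, so $|B|\ge K/6$.

*Step 2: smoothing the multipliers.* In (5), write $f_k(y)=a_k^\top u_y$. For each edge $e=ij$ inside $B$, choose $t^e\in\mathcal T$ with

$$\sum_k\frac{(f_k(i)-f_k(j))^2}{t^e_k}\le\frac4{r^2}.\tag{8}$$

For $y\in B$, let $t(y)$ be the average of these $t^e$ over the edges at $y$. For $y\notin B$, choose any $t(y)\in\mathcal T$. Put

$$M=(P+J)/2,\qquad\omega=\sum_{n\ge0}2^{-n-1}M^nt,$$

where $M$ acts on the vertex variable. Each $\omega(y)$ lies in $\mathcal T$ by convexity. Moreover, $M\omega\le2\omega$, and $\omega(y)\ge t^e/(2d_0)$ whenever $e$ is an edge inside $B$ at $y$.

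*Step 3: a weighted spectral gap.* Fix $k$ and omit it from the notation. Hölder's inequality gives $(M|g|)^4\le M(|g|^4\omega^{-3})\,(M\omega)^3$. Since $|(P-J)g|\le2M|g|$, the operator $P-J$ has norm at most $2\cdot8^{1/4}<4$ on $\ell_4(\omega^{-3})$. On unweighted $\ell_4$ its norm is at most $\sqrt{2\lambda}$, by interpolation between $\ell_2$ and $\ell_\infty$.

The Stein–Weiss theorem [19] states that operator norms $N_0$ and $N_1$ on $\ell_4(w_0)$ and $\ell_4(w_1)$ imply norm at most $N_0^{1-\theta}N_1^\theta$ on $\ell_4(w_0^{1-\theta}w_1^\theta)$. With $\theta=1/3$, the norm of $P-J$ on $\ell_4(\omega^{-1})$ is at most $2\lambda^{1/3}=1/10$.

*Step 4: a Poincaré inequality.* Let $g=\mathrm{sgn}(f-b)|f-b|^{1/2}$ on $B$ and $g=0$ elsewhere. By the intermediate value theorem, choose $b$ so that $Jg=0$. For $y\in B$, the minimum degree bound gives

$$\tfrac15|g(y)|\le|Pg(y)|+\max_{j\in B,\ j\sim y}|g(y)-g(j)|.$$

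Take $\ell_4(\omega^{-1})$ norms and apply Step 3. Since $|g(y)-g(j)|^2\le2|f(y)-f(j)|$ on $B$, we obtain

$$\sum_{y\in B}\frac{(f(y)-b)^2}{\omega(y)}\le4\cdot10^4\sum_{y\in B}\ \sum_{j\in B,\ j\sim y}\frac{(f(y)-f(j))^2}{\omega(y)}.$$

Restore $k$ and set $E(y)=\sum_k(f_k(y)-b_k)^2/\omega_k(y)$. Summing over $k$ and using (8) shows that the average of $E$ over $B$ is at most $C/r^2$.

Finally, use $(\omega(i)+\omega(j))/2\in\mathcal T$ in (5). Cauchy–Schwarz gives $L(u_i-u_j)^2\le2E(i)+2E(j)$. By (7), the average of $\rho(i,j)^2$ over $B\times B$ is at most $C/r^2$. But the degree is fixed and $|B|\ge K/6$, so at least half of these distances are at least $(\log K)/C$. Hence $r\le C/\log K$. ∎

### A.2 Supplementary Materials for Section 3

For uniform signs $c$, Khinchin's inequality [24] states that $\mathbb E|a^\top c|\ge\|a\|/\sqrt2$. With Cauchy–Schwarz, it gives, for every positive function $t$,

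$$\mathbb E\,\frac{(a^\top c)^2}{t(c)}\ \ge\ \frac{\|a\|^2}{2\,\mathbb E\,t(c)}.\tag{9}$$

**Proof of Theorem 3.** For each sign vector $c$, choose a certificate $t(c)=(t_0(c),\dots,t_N(c))$ in (4), and put $\bar t_i=\mathbb E\,t_i(c)$. It suffices to prove the lower bound for $\bar t_0^{1/2}$. Write $w_0=x$.

*Step 1: matrix multipliers.* Replace every scalar free variable in (4) by a row vector in $\mathbb R^r$, keeping the linear relations that define $v$ and $z$. For $T\succeq0$, write $\|a\|_T^2=\mathrm{tr}(aTa^\top)$. Call a family $(T_0,\dots,T_N)$ of positive semidefinite $r\times r$ matrices *admissible* if, for all such variables,

$$\sum_{i\ge1}\|v_i\|_{T_i}^2\le\sum_{i\ge0}\|w_i\|_{T_i}^2.$$

Averaging (4) over $c$ shows that $(\bar t_iI)_i$ is admissible.

Admissible families are closed under sums, under tensoring with an identity on either side, and under $T_i\mapsto V^\top T_iV$ for a fixed $V$. They are also closed under the parallel sum, defined by

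$$\|a\|_{T:T'}^2=\min_{a'+a''=a}\big(\|a'\|_T^2+\|a''\|_{T'}^2\big).$$

To see this, split every $w_i$ optimally. By linearity, this induces a splitting of every $v_i$. Now add the two admissibility inequalities.

*Step 2: combining all directions.* Let $\tau_i(c)=t_i(c)/\bar t_i$, with $\tau_i=1$ if $\bar t_i=0$. Define

$$S_i=\Big(\mathbb E\,\frac{cc^\top}{1+\tau_i(c)}\Big)^{-1}.$$

Since $\mathbb E\tau_i=1$, inequality (9) gives $I\preceq S_i\preceq4I$. For every $a\in\mathbb R^K$,

$$a^\top S_ia=\min\big\{\mathbb E(1+\tau_i)g^2:\ \mathbb E[g(c)\,c]=a\big\}.\tag{10}$$

The lower bound in (10) is Cauchy–Schwarz, and equality holds for $g(c)=a^\top S_ic/(1+\tau_i(c))$.

Take row variables of length $K$. Lift each row of each $w_i$ to its minimizer in (10), and let $v(c),z(c)$ be the resulting linear combinations. They satisfy $\mathbb E[v_i(c)c^\top]=v_i$ and $\mathbb E[z(c)c^\top]=Z$, where $Z$ is the $K\times K$ output matrix. In particular, $\mathrm{tr}\,Z=\mathbb E\,c^\top z(c)$.

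Apply (4) with the multipliers $t(c)+\bar t$ to these lifts, and average over $c$. Jensen's inequality and (10) yield

$$(\mathrm{tr}\,Z)^2+\sum_{i\ge1}\bar t_i\|v_i\|_{S_i}^2\le\sum_{i\ge0}\bar t_i\|w_i\|_{S_i}^2.\tag{11}$$

In particular, $(\bar t_iS_i)_i$ is admissible.

*Step 3: testing on the data.* Put $h_p=u_p-\mathbf 1/K$. Using the actual activations of the network, set

$$x=\sum_p\xi_ph_p^\top,\qquad w_i=\sum_pw_i(\xi_p)h_p^\top.$$

Since $\sum_ph_p=0$, the biases cancel, and the same formula holds for $v_i$ and $Z$. Thus $\mathrm{tr}\,Z=K\gamma$ and $\|x\|_F^2\le K\Delta^2$. Define

$$\mu_{ipq}=\bar t_i\Big(|v_i(\xi_p)-v_i(\xi_q)|^2-|w_i(\xi_p)-w_i(\xi_q)|^2\Big)\ge0,\qquad\Gamma=\bar t_0\Delta^2.$$

Below, unmarked sums run over $i\ge1$ and ordered pairs $p\ne q$. Applying the averaged inequality (4) to each pair of data points gives

$$\sum\mu_{ipq}\le K^2\Gamma.\tag{12}$$

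For every $T\succeq0$, expanding squares and using $\sum_ph_p=0$ gives

$$\bar t_i\big(\|w_i\|_T^2-\|v_i\|_T^2\big)=\frac12\sum_{p\ne q}\mu_{ipq}\,h_p^\top Th_q.\tag{13}$$

Since $\|S_i\|\le4$, we have $h_p^\top S_ih_q\le|(S_i)_{pq}|+12/\sqrt K$. Combining (11)–(13),

$$K^2\gamma^2\le4K\Gamma+6K^{3/2}\Gamma+\frac12\sum\mu_{ipq}\,|(S_i)_{pq}|.\tag{14}$$

*Step 4: a second admissible family.* For $j\ge0$, let $\varphi_j(s)=s^j/(1+s)^{j+1}$. Summing a geometric series gives

$$\frac1{1+s+s'}=\sum_{j\ge0}\varphi_j(s)\varphi_j(s')\qquad(s,s'>0).\tag{15}$$

Let $M_i=S_i\otimes I+I\otimes S_i$, and define an isometry $V$ by $Vu_p=u_p\otimes u_p$. The parallel sum of $\bar t_iM_i$ and $\bar t_iI$ is $\bar t_i\big(I-(I+M_i)^{-1}\big)$. By Step 1, the family $\big(\bar t_i(I-Q_i)\big)_i$ is admissible, where

$$Q_i=V^\top(I+M_i)^{-1}V.$$

Identity (15) shows that

$$(Q_i)_{pq}=\sum_{j\ge0}\big(\varphi_j(S_i)_{pq}\big)^2\ge0,\qquad\sum_q(Q_i)_{pq}=\big((I+2S_i)^{-1}\big)_{pp}\le1.$$

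The row sums of $I-Q_i$ therefore lie in $[0,1]$. It follows that, for $p\ne q$,

$$h_p^\top(I-Q_i)h_q\le-(Q_i)_{pq}+1/K.$$

Test this admissible family on the variables of Step 3. Using $I-Q_0\preceq I$, (12) and (13), we obtain

$$\sum\mu_{ipq}(Q_i)_{pq}\le3K\Gamma.\tag{16}$$

*Step 5: comparison.* The numbers $\varphi_j(s)$ form a geometric distribution with mean $s$. Hence, for $1\le s\le4$,

$$0\le s-\sum_{j<k}j\,\varphi_j(s)=(k+s)\Big(\frac s{1+s}\Big)^k\le(k+4)(4/5)^k.$$

Take $k=\lceil5\log K\rceil$, so that the right side is at most $C/\sqrt K$. Apply this estimate to the eigenvalues of $S_i$, and use Cauchy–Schwarz in $j$. This gives

$$|(S_i)_{pq}|\le k^{3/2}\sqrt{(Q_i)_{pq}}+C/\sqrt K.$$

By (12), (16) and Cauchy–Schwarz,

$$\sum\mu_{ipq}\sqrt{(Q_i)_{pq}}\le\sqrt3\,K^{3/2}\Gamma.$$

Substituting into (14) yields $K^2\gamma^2\le C(K\log K)^{3/2}\,\bar t_0\Delta^2$. Let each $t_0(c)$ decrease to $L_{\rm SDP}(c)^2$ to finish the proof. ∎

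**Proof of Proposition 3.** For each $c$, choose $t(c)\in\mathcal T$ within $\epsilon$ of the infimum in (5). By convexity, $\bar t=\mathbb E\,t(c)$ lies in $\mathcal T$. Inequality (9) gives

$$\mathbb E\,L(c)^2+\epsilon\ \ge\ \frac12\sum_k\frac{\|a_k\|^2}{\bar t_k}\ \ge\ \frac12\sum_pL(u_p)^2.$$

Since $L$ is a directional bound, $K|\gamma|\le\Delta\sum_pL(u_p)$. Apply Cauchy–Schwarz and let $\epsilon\to0$. ∎

**Proof of Theorem 4.** Each $u_p$ is a fixed point of the update in (6), so $z(\sqrt2u_p)=u_p$.

Fix a layer and pass to the free variables of (4). The neuron for a pair $p<q$ has input $v=s_p-s_q$, and the minimum is represented by $n_{pq}=n_{qp}=(s_p+s_q-w)/2$. Direct expansion gives

$$\tfrac14(v^2-w^2)=n_{pq}(s_p+s_q)-n_{pq}^2-s_ps_q.\tag{17}$$

Every inequality below follows from the nonnegativity of (17) and of positive semidefinite forms, so each is derivable. Write $\|n\|^2=\sum_{p<q}n_{pq}^2$. The next state $s^+$ satisfies

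$$\begin{aligned}
\|s^+\|^2&\le\|s\|^2-2\delta\sum_{p<q}n_{pq}(s_p+s_q)+2K\delta^2\|n\|^2\\
&\le\|s\|^2-\delta\big((\mathbf 1^\top s)^2-\|s\|^2\big)-\delta\|n\|^2\\
&\le(1+\delta)\|s\|^2-\delta\|n\|^2.
\end{aligned}$$

Iterating and summing over the $1/\delta$ layers gives

$$\delta\sum_k\|s^k\|^2\le e\|x\|^2,\qquad\delta\sum_k\|n^k\|^2\le(1+e)\|x\|^2.\tag{18}$$

Suppose first that $c\ge0$, and put $a=\|c\|_2\|c\|_\infty$. Use (17) with multipliers $2c_pc_q$:

$$(c^\top s)^2\le\|c\|_\infty^2\|s\|^2+2\sum_{p<q}c_pc_q\,n_{pq}(s_p+s_q).$$

Since $\sum_{p<q}c_p^2c_q^2(s_p+s_q)^2\le2a^2\|s\|^2$, the last term is at most $a(\|s\|^2+2\|n\|^2)$. Hence $(c^\top s)^2\le2a(\|s\|^2+\|n\|^2)$. By convexity and (18),

$$(c^\top z)^2\le\delta\sum_k(c^\top s^k)^2\le2(2e+1)\,a\|x\|^2\le13a\|x\|^2.$$

For general $c$, split it into positive and negative parts and use subadditivity of $L_{\rm SDP}$. ∎

**Proof of Theorem 5.** Fix $m\ge3$. The classes are the points of the grid $\{-1,\dots,m\}^m$, together with the points $y_p=3m\,u_p$ for $p=1,\dots,m$. Give them the $\ell_\infty$ metric. Thus $K=(m+2)^m+m$, and $\rho(y_q,s)=3m-s_q$ for every grid point $s$.

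Suppose a fitting network has certified radius at least $r$ at every data point. Then $L_{\rm SDP}(u_s-u_{s'})\le1.2/r$ whenever $\rho(s,s')=1$.

View signed measures on the classes as vectors in $\mathbb R^K$. Let $\nu$ be the uniform probability measure on $\{0,\dots,m-1\}^m$, and let $U_a$ denote translation by $a$. Define $\pi_p=(U_{u_p}-I)\nu$. Each $\pi_p$ has total mass zero and satisfies

$$\|\pi_p\|_1=2/m,\qquad\sum_s\pi_p(s)\,s_q=\mathbb 1[p=q].$$

Consider the network with the $m$ outputs $z'_p=\pi_p^\top z$. On the data points $\xi_{y_1},\dots,\xi_{y_m}$, its outputs are one-hot up to an entrywise error $1/(5m)$. Its contrast is therefore at least $1/2$.

Fix $c\in\{\pm1\}^m$. Let $\sigma_p=(U_{c_pu_p}-I)\nu$ and $c_{<p}=\sum_{q<p}c_qu_q$. Telescoping gives $(U_c-I)\nu=\sum_pU_{c_{<p}}\sigma_p$. Also $c_p\pi_p=U_{a_p}\sigma_p$, where $a_p=0$ if $c_p=1$ and $a_p=u_p$ otherwise. Consequently,

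$$\sum_pc_p\pi_p=(U_c-I)\nu+\sum_p\big(U_{a_p}-U_{c_{<p}}\big)\sigma_p.$$

Each term on the right moves mass within the grid through distance at most one. The total mass moved is at most $1+\sum_p\|\sigma_p\|_1=3$. Subadditivity gives $L_{\rm SDP}\big(\sum_pc_p\pi_p\big)\le3.6/r$ for every $c$.

Theorem 3, applied to $z'$, now gives $r\le C(\log m)^{3/4}/m^{1/4}$. The claim follows because $m=\Theta(\log K/\log\log K)$. ∎
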